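\documentclass{amsproc}
\usepackage{amssymb,amsmath,esint}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\K}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Regularity of Optimal Pairs for the Two-Phase Membrane Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimal control problem of Bozorgnia and Kungurtsev, in which a distributed control shifts the coefficients of the two-phase membrane equation. An admissible control is only measurable and may cancel either coefficient, so the classical free boundary theory does not apply. We show that optimality restores it. Let the uncontrolled coefficients be positive and Lipschitz, and let the target lie in $L^q$ with $q\ge2$, $q>n/2$. Then the state of every local minimizer is locally $C^{1,1}$, and its free boundary has locally finite $(n-1)$-dimensional measure and unique blow-ups. Outside a closed rectifiable singular set, and in particular near branch points, the free boundary consists locally of one or two $C^1$ graphs and the control is locally H\"older continuous. In the plane, optimal controls are continuous at all interior points. In each dimension $n\ge3$ we give a bounded target whose unique optimal control is discontinuous.
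\end{abstract}
\maketitle

\section{Introduction}

\subsection*{Notation}
\begin{itemize}
\item $\Omega\subset\R^n$, $n\ge2$, is a bounded smooth domain.
\item $\chi_D$ is the characteristic function of $D$, and $u^\pm=\max(\pm u,0)$.
\item $B_r(x)$ is an open ball, $B_r=B_r(0)$, and $\bar v_{x,r}=\fint_{B_r(x)}v$.
\item $u_{x,r}(y)=r^{-2}u(x+ry)$, and $\partial_eu=e\cdot\nabla u$ for any $e\in\R^n$.
\item $\Gamma=\Omega\cap(\partial\{u>0\}\cup\partial\{u<0\})$ is the free boundary.
\item $Z=\{u=|\nabla u|=0\}$, $\Gamma'=\Gamma\cap Z$ and $\Gamma''=\Gamma\setminus Z$.
\end{itemize}

\bigskip

The two-phase membrane equation describes a membrane lying across the interface of two fluids, or a temperature regulated by devices of limited power, see \cite[Chapter 1]{PSU}. This paper asks what the state, its free boundary and the control look like when such a system is steered optimally.

First order conditions for the control of obstacle problems go back to \cite{Mi,MP,Ba}. For inequalities with an $L^1$ term they are derived in \cite{DM,CM}, under structural assumptions on the zero set of the state. Bozorgnia and Kungurtsev \cite{BK} posed the control problem considered here. They study the existence of optimal pairs and give an optimality system for a regularized problem.

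Without a control the free boundary is well understood. For positive constant or Lipschitz coefficients, solutions are $C^{1,1}$ \cite{U,Sh}, and Shahgholian, Uraltseva and Weiss \cite{SUW} proved that near a branch point the free boundary is the union of two $C^1$ graphs. For H\"older coefficients, $C^{1,1}$ regularity is proved in \cite{LSE,IMN}, and \cite{LSE} obtains two Reifenberg vanishing sets near a branch point. All these results need continuous coefficients.

Free boundaries created by an optimization are studied in \cite{CKT,FMP}, where they are the switching sets of bang-bang controls. Since the cost below contains $|\Delta u|^2$ once the control is eliminated, the fourth order problems of \cite{Fr,CF,DKV} are also related. To our knowledge there is no earlier regularity theory for the free boundary of an optimally controlled two-phase membrane.

Throughout we assume:
\begin{itemize}
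\item[(A)] $f_\pm$ are Lipschitz in $\overline\Omega$ and $f_\pm\ge f_0>0$; $g\in W^{1,p}(\Omega)$ for some $p>n$; $\lambda>0$; and $z\in L^q(\Omega)$ with $q\ge2$, $q>n/2$.
\end{itemize}
For $n\le3$ this allows every target $z\in L^2(\Omega)$, as in \cite{BK}. The function $g$ may or may not change sign. For $\phi$ in
\[
U_{ad}=\{\phi\in L^2(\Omega):-f_-\le\phi\le f_+\}
\]
let $u=T(\phi)$ be the solution of
\begin{equation}\label{state}
\begin{cases}
\Delta u=(f_+-\phi)\chi_{\{u>0\}}-(f_-+\phi)\chi_{\{u<0\}}&\text{in }\Omega,\\
u=g&\text{on }\partial\Omega.
\end{cases}
\end{equation}
\textbf{Problem (P).} Minimize over $U_{ad}$ the functional
\[
J(\phi)=\frac12\int_\Omega(T(\phi)-z)^2\,dx+\frac\lambda2\int_\Omega\phi^2\,dx .
\]
We call $(\phi,T(\phi))$ an \emph{optimal pair} if $\phi$ is a local minimizer in the $L^2$ topology. The set $\Gamma''$ is a $C^1$ hypersurface by the implicit function theorem, so the difficulty lies in $\Gamma'$.

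\begin{theorem}\label{T1}
Assume {\rm(A)} and let $(\phi,u)$ be an optimal pair. Then $u\in C^{1,1}_{loc}(\Omega)$, the measure $\Ha^{n-1}\lfloor\Gamma$ is locally finite in $\Omega$, and every point of $\Omega$ is a Lebesgue point of $\phi$. At each $x_0\in\Gamma'$ the limit $U=\lim_{r\to0}u_{x_0,r}$ exists in $C^1_{loc}(\R^n)$, and one of the following holds, with $e$ a unit vector.
\begin{itemize}
\item[(a)] \emph{Regular point:} $U=\pm\frac12f_\pm(x_0)((y\cdot e)^\pm)^2$. Near $x_0$ we have $\pm u\ge0$ and $\Gamma$ is a $C^1$ graph. It is $C^\infty$ if $f_\pm$ and $z$ are $C^\infty$ near $x_0$.
\item[(b)] \emph{Branch point:} $U=\frac12f_+(x_0)((y\cdot e)^+)^2-\frac12f_-(x_0)((y\cdot e)^-)^2$. Near $x_0$ the sets $\partial\{u>0\}$ and $\partial\{u<0\}$ are $C^1$ graphs, tangent at $x_0$.
\item[(c)] \emph{Singular point:} $U=\pm\frac12y\cdot Ay$, where $A\ge0$ is symmetric and $\operatorname{tr}A=f_\pm(x_0)\mp\phi(x_0)>0$.
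\end{itemize}
The set $\Sigma$ of singular points is closed in $\Omega$. Its points with $\dim\ker A=k$ are covered by countably many $k$-dimensional Lipschitz graphs.
\end{theorem}

\begin{theorem}\label{T2}
Assume {\rm(A)} and let $(\phi,u)$ be an optimal pair.
\begin{itemize}
\item[(a)] $\phi$ is locally H\"older continuous in $\Omega\setminus\Sigma$ and vanishes on $Z\setminus\Sigma$.
\item[(b)] At a singular point with $U=\pm\frac12y\cdot Ay$ and $\operatorname{rank}A\le3$ we have $\pm\phi(x_0)\le0$.
\item[(c)] If $n=2$, then $\phi$ is continuous in $\Omega$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T3}
Let $n\ge3$, $\Omega=B_2$, $f_\pm=1$ and $\lambda>0$. There are a smooth $g\ge0$ and a bounded $z$ for which {\rm(P)} has a unique global minimizer, and this minimizer is discontinuous on a set of positive $\Ha^{n-2}$ measure.
\end{theorem}

If $z=T(0)$, then $\phi=0$ is optimal, so every uncontrolled solution is an optimal state. Hence $C^{1,1}$ cannot be improved, and by the example in \cite{SUW} the graphs in (b) need not be $C^{1,\mathrm{Dini}}$. Theorem \ref{T3} shows that Theorem \ref{T1} cannot be reduced to a theory with continuous coefficients.

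Three facts take the place of continuity. The mean oscillation of an optimal control satisfies a Dini condition at every point (Lemma \ref{dini}). The product of the adjoint state and the phase indicator satisfies a $BV$ estimate, which forces the control to vanish at branch points (Proposition \ref{adj}(c)). Finally, the control is small where the state is small, which gives nondegeneracy (Lemma \ref{nondeg}).

Section 2 collects facts on the state equation. Section 3 constructs the adjoint state by regularization. Sections 4 and 5 prove Theorem \ref{T1}, and Section 6 proves Theorems \ref{T2} and \ref{T3}.

\section{Background and Problem Setting}

Put $F=f_++f_-$ and $\gamma=\min(1,2-n/q)>0$. In local estimates the centers of balls range over a compact subset of $\Omega$, and the radii are at most a small $R_0$. The constants $R_0,c,C$ may depend on this set, on the data and on the optimal pair. Changing the signs of $u,\phi,g,z$ and exchanging $f_+$ with $f_-$ preserves (P), so it is enough to treat one of two symmetric cases.

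\subsection{The State Equation}
Let $\beta(x,s)$ be $\{f_+(x)\}$ for $s>0$, $[-f_-(x),f_+(x)]$ for $s=0$, and $\{-f_-(x)\}$ for $s<0$. Since $\Delta u=0$ a.e.\ on $\{u=0\}$, for $\phi\in U_{ad}$ the equation in \eqref{state} is equivalent to $\Delta u+\phi\in\beta(\cdot,u)$, that is,
\begin{equation}\label{sigma}
\Delta u=F\sigma-f_--\phi,\qquad\chi_{\{u>0\}}\le\sigma\le\chi_{\{u\ge0\}} .
\end{equation}
This is the Euler--Lagrange equation of a strictly convex functional, and $T$ is Lipschitz from $L^2$ to $H^1$. All states and their Laplacians are uniformly bounded. By Kato's inequality, $u^+$ and $u^-$ are subharmonic. The next lemma is standard, cf.\ \cite{BS}.

\begin{lemma}\label{kato}
Let $u_i\in W^{2,2}$ satisfy $\xi_i:=\Delta u_i+\psi_i\in\beta(\cdot,u_i)$ with $\psi_i$ bounded, $i=1,2$.
\begin{itemize}
\item[(a)] $\Delta|u_1-u_2|\ge-|\psi_1-\psi_2|$.
\item[(b)] If $u_1=u_2$ on the boundary of a ball $B$, then $\|\Delta(u_1-u_2)\|_{L^1(B)}\le2\|\psi_1-\psi_2\|_{L^1(B)}$.
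\item[(c)] If $\psi_1\in W^{1,1}$, then $\Delta(\partial_eu_1)^\pm\ge-|\partial_ef_+|-|\partial_ef_-|-|\partial_e\psi_1|$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\operatorname{sign}(u_1-u_2)\Delta(u_1-u_2)\ge|\xi_1-\xi_2|-|\psi_1-\psi_2|$ a.e., both sides being zero on $\{u_1=u_2\}$. Kato's inequality gives (a). In (b) the left side has a nonpositive integral, so $\|\xi_1-\xi_2\|_{L^1}\le\|\psi_1-\psi_2\|_{L^1}$. For (c), apply Kato's inequality to difference quotients, noting that $\sigma(x+te)\ge\sigma(x)$ where $u_1(x+te)>u_1(x)$.
\end{proof}

\subsection{Two-Phase Membrane with Constant Coefficients}
Consider
\begin{equation}\label{const}
\Delta v=\lambda_+\chi_{\{v>0\}}-\lambda_-\chi_{\{v<0\}},\qquad\lambda_\pm\ge f_0/2\ \text{ constant}.
\end{equation}
We use two known results.

\smallskip
(F1) (\cite{Ca,SUW0}, \cite[Chapter 3]{PSU}.) A nonzero $C^{1,1}$ solution in $\R^n$ that is homogeneous of degree two is a semidefinite quadratic form or a \emph{flat solution}
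\begin{equation}\label{flat}
\tfrac12\alpha_+((y\cdot e)^+)^2-\tfrac12\alpha_-((y\cdot e)^-)^2,\qquad\alpha_\pm\in\{0,\lambda_\pm\},\quad|e|=1 .
\end{equation}

(F2) (\cite{SUW}, \cite[Chapter 4]{PSU}.) There is $\delta_0=\delta_0(n,f_0)>0$ such that for any solution $v$ and any $e\in\R^n$, the inequality $\partial_ev-|v|\ge-\delta_0$ in $B_{1/8}(y)$ implies $\partial_ev(y)\ge|v(y)|$.

\smallskip
We need a version of (F2) in which the loss is linear in an $L^1$ error. Let $\K_\kappa=\{p=(p',p_n):p_n\ge0,\ |p'|\le\kappa p_n\}$.

\begin{lemma}\label{cone}
Let $v$ solve \eqref{const} in $B_1$ with $|v|,\lambda_\pm\le M$. There are $\eta_0,C_*>0$, depending only on $n,f_0,M$, such that if $0\le\kappa\le1$ and $\eta=\int_{B_1}\dist(\nabla v,\K_\kappa)\le\eta_0$, then
\[
|v|\le C_*\partial_nv\quad\text{and}\quad\nabla v\in\K_{\kappa+C_*\eta}\qquad\text{in }B_{1/4}.
\]
\end{lemma}
\begin{proof}
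Let $e=e_n$, or $e=\kappa e_n+e'$ with $e'\perp e_n$ and $|e'|=1$. Then $(\partial_ev)^-\le2\dist(\nabla v,\K_\kappa)$, and $(\partial_ev)^-$ is subharmonic by Lemma \ref{kato}(c). Hence $\partial_ev\ge-C_0\eta$ in $B_{3/4}$. With $H=\partial_nv+2C_0\eta$ it follows that $|\nabla v|\le2H$ there.

Let $y\in B_{1/2}$ and $v(y)\ne0$. By the interior gradient bound, $v$ has no zero in $B_s(y)\subset B_{3/4}$, where $s=c|v(y)|$. In this ball $H$ is harmonic, and the divergence theorem gives
\[
\frac{f_0s}{2n}\le\fint_{\partial B_s(y)}|\nabla v|\le2H(y).
\]
So $|v|\le C_1H$ in $B_{1/2}$. If $2C_0C_1\eta\le\delta_0$, then (F2) gives $|v|\le C_1\partial_nv$ in $B_{3/8}$. For $\eta>0$ we now apply (F2) to the vector $C_1e_n+\delta_0(C_0\eta)^{-1}e$. This gives $\partial_ev+C_0C_1\delta_0^{-1}\eta\,\partial_nv\ge0$ in $B_{1/4}$, which is the second claim. For $\eta=0$ that claim is trivial.
\end{proof}

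\subsection{Quadratic Projections}
Let $\mathcal P$ be the space of harmonic quadratic forms, with the scalar product and norm of $L^2(\partial B_1)$. Let $\Pi_{x,r}$ be the projection of $u_{x,r}$ onto $\mathcal P$, and let $\ell_{x,r}(y)=r^{-2}u(x)+r^{-1}\nabla u(x)\cdot y$. Since $u$ and $\Delta u$ are bounded, \cite[Lemmas 2.10 and 2.12]{IMN} give, for $Q\in\mathcal P$ and $p<\infty$,
\begin{gather}
r\,\partial_r\langle\Pi_{x,r},Q\rangle=\int_{B_1}Q(y)\,\Delta u(x+ry)\,dy,\label{proj}\\
\|u_{x,r}-\ell_{x,r}-\Pi_{x,r}\|_{W^{2,p}(B_1)}\le C_p .\label{bmo}
\end{gather}

\section{Approximation of the State Equation}

Until the end of Subsection 6.1, $(\phi,u)$ is a fixed optimal pair, $\sigma$ is given by \eqref{sigma}, and $h=|z-u|/\lambda\in L^q$. We recall two facts of linear theory. If $v\ge0$ and $\Delta v\ge-k$ with $\|k\|_{L^q}\le C$, then
\begin{equation}\label{mv}
\sup_{B_r(x)}v\le C(\bar v_{x,2r}+r^\gamma).
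\end{equation}
If $v$ is bounded and $|\Delta v|(B_r(x))\le Cr^{n-2+\alpha}$ for some $\alpha>0$ and all balls in an open set, then $v$ satisfies local H\"older estimates there (Morrey's estimate).

\begin{proposition}\label{adj}
There are $w\in H^1_0(\Omega)\cap L^\infty(\Omega)$ and a finite measure $\nu\ge0$ supported in $\{u=0\}$ such that:
\begin{itemize}
\item[(a)] $\phi=\max(-f_-,\min(w,f_+))$, and $w=\phi=0$ a.e.\ on $\{u=0\}$;
\item[(b)] $|\Delta w|\le\nu+h$, $\Delta|w|\ge\nu-h$, and $\Delta(\pm w-k)^+\ge-h$ for constants $k\ge0$;
\item[(c)] $w\sigma\in BV_{loc}(\Omega)$ and $|D(w\sigma)|\le|\nabla w|+C|\nabla u|\,\nu$;
\item[(d)] if $|e|=1$ and $\partial_eu\ge\tau>0$ in $B_{2r}(x)$, then
\[
\nu(B_r(x))\le C\tau^{-1}r^{n-1}\big(\|w\|_{L^\infty(B_{2r}(x))}+r^\gamma\big);
\]
\item[(e)] $-\Delta w+\dfrac{Fw}{|\nabla u|}\,\Ha^{n-1}\lfloor\Gamma''=\dfrac{z-u}\lambda$ in $\Omega\setminus Z$.
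\end{itemize}
\end{proposition}
The construction combines the regularization in \cite{BK} with Barbu's penalization \cite{Ba}. The surface term in (e) appears in \cite{CM}.
\begin{proof}
Let $\chi^\varepsilon$ be smooth and nondecreasing, equal to $0$ below $-\varepsilon$ and to $1$ above $\varepsilon$. Let $v=T^\varepsilon(\psi)$ solve $\Delta v=F\chi^\varepsilon(v)-f_--\psi$ with $v=g$ on $\partial\Omega$. The function $|T^\varepsilon(\psi)-T(\psi)|$ is subharmonic where it exceeds $\varepsilon$, so it is at most $\varepsilon$. The corresponding cost therefore satisfies $|J^\varepsilon-J|\le C\varepsilon$ on $U_{ad}$.

Take a closed $L^2$ ball about $\phi$ in which $\phi$ is minimal. Let $\phi_\varepsilon$ minimize $J^\varepsilon(\psi)+\frac\lambda2\|\psi-\phi\|_{L^2}^2$ over the admissible controls in this ball. Then $\|\phi_\varepsilon-\phi\|_{L^2}^2\le C\varepsilon$, so the ball constraint is inactive for small $\varepsilon$. For $u_\varepsilon=T^\varepsilon(\phi_\varepsilon)$, the $W^{2,p}$ estimates give $u_\varepsilon-u\to0$ in $C^1(\overline\Omega)$. By the equation, $\sigma_\varepsilon=\chi^\varepsilon(u_\varepsilon)$ converges weakly$^*$ to $\sigma$. Define $w_\varepsilon\in H^1_0(\Omega)$ by
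\[
-\Delta w_\varepsilon+b_\varepsilon w_\varepsilon=(z-u_\varepsilon)/\lambda,\qquad b_\varepsilon=F\,(\chi^\varepsilon)'(u_\varepsilon)\ge0 .
\]
The first order condition reads $\int_\Omega(2\phi_\varepsilon-\phi-w_\varepsilon)(\psi-\phi_\varepsilon)\ge0$ for $\psi\in U_{ad}$.

Since $b_\varepsilon\ge0$ and $q>n/2$, the functions $w_\varepsilon$ are bounded in $H^1_0\cap L^\infty$, and $b_\varepsilon w_\varepsilon$ and $\Delta w_\varepsilon$ are bounded in $L^1$. Along a subsequence, $w_\varepsilon\to w$ strongly in $W^{1,1}$ and $b_\varepsilon|w_\varepsilon|\rightharpoonup\nu$. The measure $\nu$ is supported in $\{u=0\}$ because $b_\varepsilon=0$ where $|u_\varepsilon|>\varepsilon$.

The limit of the first order condition is the formula in (a). For $0<t<1$ the control $\phi-t\phi\chi_{\{u=0\}}$ is admissible and has the state $u$. Hence $\phi$, and with it $w$, vanishes a.e.\ on $\{u=0\}$. Part (b) is the limit of the equation and of Kato's inequality for $w_\varepsilon$. Part (c) follows from
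\[
\nabla(w_\varepsilon\sigma_\varepsilon)=\sigma_\varepsilon\nabla w_\varepsilon+F^{-1}b_\varepsilon w_\varepsilon\nabla u_\varepsilon .
\]
In (d), integration along lines parallel to $e$ gives $\int_{B_r(x)}b_\varepsilon\le Cr^{n-1}/\tau$, and we apply \eqref{mv} to $|w_\varepsilon|$. The same bound and Morrey's estimate show that $w_\varepsilon\to w$ locally uniformly near $\Gamma''$. The coarea formula then gives (e).
\end{proof}

By (b), each of $w^\pm$ is the sum of a bounded subharmonic function and a continuous function. So \emph{every} point of $\Omega$ is a Lebesgue point of $w$ and of $\phi$. We always use these pointwise values. The functions $w^\pm$ and $|w|$ are upper semicontinuous, and therefore $w$ is continuous at its zeros. Put
\[
\omega(x,r)=r^{1-n}\int_{B_r(x)}(1+|\nabla w|)+r^{2-n}\nu(B_r(x)).
\]
Since $|\nabla\phi|\le|\nabla w|+C$, Poincar\'e's inequality gives
\begin{equation}\label{osc}
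\fint_{B_r(x)}|\phi-\bar\phi_{x,r}|\le C\omega(x,r).
\end{equation}
The next lemma uses the boundedness of the potential of $|\Delta w|$, as Frehse \cite{Fr} did for the biharmonic obstacle problem.

\begin{lemma}\label{dini}
We have
\[
\int_0^R\omega(x,r)\frac{dr}r\le C\Big(\sup_{B_{4R}(x)}|w|+R^\gamma\Big).
\]
\end{lemma}
\begin{proof}
Let $x=0$, $S=\sup_{B_{4R}}|w|$ and $\mu=\nu+h$. Since $\mu\le\Delta|w|+2h$, the formula for the spherical means of $|w|$ gives
\[
\int_0^{4R}r^{1-n}\mu(B_r)\,dr\le C(S+R^\gamma).
\]
This bounds the term with $\nu$. By Green's representation in $B_{2R}$,
\[
|\nabla w(y)|\le CS/R+C\int_{B_{2R}}|y-y'|^{1-n}d\mu(y'),\qquad y\in B_R .
\]
For $|y'|<2R$ we have $\int_{B_R}|y|^{1-n}|y-y'|^{1-n}dy\le C\int_{|y'|}^{4R}r^{1-n}dr$. By Fubini's theorem $\int_{B_R}|y|^{1-n}|\nabla w|\le C(S+R^\gamma)$, which bounds the term with $\nabla w$.
\end{proof}

Note that $\omega(x,r)\le C\omega(x,s)$ for $r\le s\le2r$. Hence the lemma also bounds sums of $\omega$ over geometric sequences of radii, and $\omega(x,r)\to0$ as $r\to0$ for every $x$.

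\section{Properties of Minimizers}

The first half of the next proof is the projection argument of \cite{ALS,IMN}, with a Dini error in place of continuous coefficients.

\begin{proposition}\label{c11}
$u\in C^{1,1}_{loc}(\Omega)$.
\end{proposition}
\begin{proof}
By \eqref{bmo} and Lebesgue's theorem it is enough to bound $\Pi_{x,r}$ uniformly. Elements of $\mathcal P$ have mean zero on $B_1$, so \eqref{sigma}, \eqref{proj} and \eqref{osc} give
\begin{equation}\label{ode}
r\,\partial_r\langle\Pi_{x,r},Q\rangle=F(x)\int_{B_1}Q(y)\,\sigma(x+ry)\,dy+O(\omega(x,r)\|Q\|).
\end{equation}
Put $\rho(x)=\max(|u(x)|^{1/2},|\nabla u(x)|)$ and $\rho=\min(\rho(x),R_0)$.

Let $\rho<r\le R_0$. Then $|u_{x,r}-\Pi_{x,r}|\le C$ in $B_1$ by \eqref{bmo}. Since $u\sigma=u^+$,
\[
\int_{B_1}\Pi_{x,r}\,\sigma(x+ry)\,dy\ge\int_{B_1}\Pi_{x,r}^+-C\ge c\|\Pi_{x,r}\|-C .
\]
So $r\,\partial_r\|\Pi_{x,r}\|\ge-C\omega(x,r)$ whenever $\|\Pi_{x,r}\|$ exceeds a fixed constant. As $\|\Pi_{x,R_0}\|\le C$, Lemma \ref{dini} gives $\|\Pi_{x,r}\|\le C$ for $r\ge\rho$.

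Let $r<\rho$. By \eqref{proj} and \eqref{bmo}, $|u_{x,r}-\ell_{x,r}|\le C(1+\log(\rho/r))$ in $B_1$, while $\sup_{B_1}|\ell_{x,r}|\ge\rho/r$. Hence $\sigma(x+ry)=\chi_{\{\ell_{x,r}>0\}}(y)$ outside a subset of $B_1$ of measure at most $C(r/\rho)(1+\log(\rho/r))$. Next consider $\int_{B_1}Q\chi_{\{\ell_{x,r}>0\}}$. It is zero if $\nabla u(x)=0$. Otherwise let $d=|u(x)|/|\nabla u(x)|$. Because $Q$ is even and has mean zero, the integral is zero for $r\le d$ and $O(\|Q\|d/r)$ for $r>d$. Thus the right side of \eqref{ode} is integrable against $dr/r$ on $(0,\rho)$, with a uniform bound.
\end{proof}

A local change of the control changes the state in all of $\Omega$. The next lemma bounds the resulting cost in terms of a local model $v$ for the new state.

\begin{lemma}\label{comp}
Let $\tilde\phi\in U_{ad}$ agree with $\phi$ outside $B_r(x)$. Let $v\in W^{2,2}(B_{2r}(x))$ satisfy $\Delta v+\psi\in\beta(\cdot,v)$ with $v,\psi$ bounded. Then, all balls being centered at $x$,
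\[
\int_{B_r}(\phi^2-\tilde\phi^2)\le C\int_{B_{2r}}|\psi-\tilde\phi|+Cr^{n-2}\Big(\sup_{B_{2r}\setminus B_r}|u-v|+r^\gamma\sup_{B_r}|u-v|\Big).
\]
\end{lemma}
\begin{proof}
Let $\tilde u=T(\tilde\phi)$. Since $\|\tilde\phi-\phi\|_{L^2}\le Cr^{n/2}$, we have $J(\phi)\le J(\tilde\phi)$. So the left side is at most $C\int_\Omega(1+|z|)|\tilde u-u|$. Take a standard cutoff $\zeta\in C_c^\infty(B_{2r})$ equal to $1$ on $B_r$, and put
\[
D=\zeta|\tilde u-v|+(1-\zeta)|\tilde u-u|\in H^1_0(\Omega),\qquad d=|\tilde u-v|-|\tilde u-u| .
\]
Then $|d|\le|u-v|$, and Lemma \ref{kato}(a) gives
\[
-\Delta D\le\zeta|\psi-\tilde\phi|-2\operatorname{div}(d\,\nabla\zeta)+d\,\Delta\zeta .
\]
Test this with the solution $\Theta\in H^1_0(\Omega)$ of $-\Delta\Theta=1+|z|$. It is nonnegative and bounded, and $\int_{B_{2r}}|\nabla\Theta|\le Cr^{n-1}$ by Caccioppoli's inequality. We obtain
\[
\int_\Omega(1+|z|)D\le C\int_{B_{2r}}|\psi-\tilde\phi|+Cr^{n-2}\sup_{B_{2r}\setminus B_r}|u-v| .
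\]
Finally, $|\tilde u-u|\le D+\zeta|u-v|$ and $\int_{B_{2r}}(1+|z|)\le Cr^{n-2+\gamma}$.
\end{proof}

If $|\phi|\le f_0/2$ in $B_r(x)$, the usual comparison with a paraboloid \cite{Ca} gives
\begin{equation}\label{nd}
\sup_{B_r(x)}u^\pm\ge\frac{f_0}{4n}r^2\qquad\text{when }x\in\overline{\{\pm u>0\}} .
\end{equation}
For $|u|$, optimality makes the hypothesis on $\phi$ unnecessary.

\begin{lemma}\label{nondeg}
If $x\in\Gamma$, then $\sup_{B_r(x)}|u|\ge cr^2$.
\end{lemma}
\begin{proof}
Suppose that $\sup_{B_{2r}(x)}|u|\le\delta r^2$. Lemma \ref{comp} with $v=0$ and $\psi=\tilde\phi=\phi\chi_{\Omega\setminus B_r(x)}$ gives $\fint_{B_r(x)}\phi^2\le C\delta$. Since $w$ is bounded, $|\phi|\le|w|\le C|\phi|$. By \eqref{mv}, $|\phi|\le C(\sqrt\delta+r^\gamma)\le f_0/2$ in $B_{r/2}(x)$ if $\delta$ and $R_0$ are small. For small $\delta$ this contradicts \eqref{nd}.
\end{proof}

The classical measure estimate (see \cite{We} and \cite[Chapter 3]{PSU}) can now be carried out.

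\begin{proposition}\label{meas}
$\Ha^{n-1}(\Gamma\cap K)<\infty$ for every compact $K\subset\Omega$.
\end{proposition}
\begin{proof}
By Lemma \ref{kato}(c), the Lipschitz functions $v=(\partial_iu)^\pm$ satisfy $\Delta v\ge-C(1+|\nabla w|)$. Hence $\partial_i\Delta u$ is a Radon measure and $\sigma\in BV_{loc}$. Since $\sigma$ jumps by $1$ across $\Gamma''$, we get $\Ha^{n-1}(\Gamma''\cap K)<\infty$.

Test the inequality for $v$ with $\zeta\min(v,t)$, where $\zeta$ is a cutoff equal to $1$ near $K$. This gives $\int_{\{|\nabla u|<t\}}\zeta|D^2u|^2\le Ct$. For $x\in\Gamma'\cap K$ we have $|\nabla u|<Cr$ in $B_r(x)$. We also have $\int_{B_r(x)}|D^2u|^2\ge cr^n$. Otherwise a sequence of rescalings would converge in $C^1$ to an affine function vanishing with its gradient at $0$, against Lemma \ref{nondeg}. So at most $Cr^{1-n}$ disjoint balls of radius $r$ have their centers in $\Gamma'\cap K$.
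\end{proof}

\section{The Free Boundary of an Optimal State}

Let $x_0=0\in\Gamma'$, $a=\phi(0)$, $u_r=u_{0,r}$ and $\sigma_r(y)=\sigma(ry)$. A \emph{blow-up} is a $C^1_{loc}$ limit $U$ of $u_r$ along a sequence $r\to0$. By Proposition \ref{c11} and Lemma \ref{nondeg}, blow-ups exist, are $C^{1,1}$ and are nonzero. They satisfy
\[
\Delta U=F(0)\sigma_0-f_-(0)-a,\qquad\chi_{\{U>0\}}\le\sigma_0\le\chi_{\{U\ge0\}},
\]
where $\sigma_0$ is a weak$^*$ limit of $\sigma_r$.

\begin{lemma}\label{blow}
If $a\ne0$, every blow-up is a semidefinite quadratic form. If $a=0$, every blow-up is such a form or a flat solution \eqref{flat} with $\lambda_\pm=f_\pm(0)$.
\end{lemma}
\begin{proof}
Since $|\nabla u|\le Cr$ in $B_r$, Proposition \ref{adj}(c) gives
\begin{equation}\label{bv}
r^{1-n}|D(w\sigma)|(B_r)\le C\omega(0,r)\to0 .
\end{equation}
As $w(r\,\cdot)\to w(0)$ in $L^1_{loc}$, the function $w(0)\sigma_0$ is constant. If $a\ne0$, then $\sigma_0$ is constant. So $U$ does not change sign, and by Liouville's theorem it is a quadratic form.

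For $a=0$ we use the functional of Weiss \cite{We},
\[
W(r)=\int_{B_1}\Big(|\nabla u_r|^2+2(f_+-\phi)(ry)\,u_r^++2(f_-+\phi)(ry)\,u_r^-\Big)dy-2\int_{\partial B_1}u_r^2 .
\]
It is bounded, and it is locally absolutely continuous because $u\in C^{1,1}_{loc}$ and $\phi\in H^1$. Differentiating and using \eqref{state}, we get
\[
rW'(r)=2\int_{\partial B_1}(y\cdot\nabla u_r-2u_r)^2+O(\omega(0,r)),
\]
where the error comes from the derivatives of the coefficients. By Lemma \ref{dini}, $|x|^{-n-4}(x\cdot\nabla u-2u)^2$ is integrable near $0$. Hence blow-ups are homogeneous of degree two, and (F1) applies.
\end{proof}

\subsection{Regular Points and Branch Points}
We call a point of $\Gamma'$ \emph{flat} if one of its blow-ups is flat. By Lemma \ref{blow}, $w$ vanishes at flat points.

\begin{proposition}\label{normal}
Let \eqref{flat} be a blow-up at $0$. Then $\nabla u(x)\ne0$ for all $x\notin Z$ near $0$, and $N(x)=\nabla u(x)/|\nabla u(x)|$ tends to $e$ as $x\to0$, $x\notin Z$.
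\end{proposition}
\begin{proof}
Take $e=e_n$, so that the gradient of the blow-up lies in $\K_0$. Let $\tau>0$ be small. Since $w$ is continuous at its zero $0$, Lemma \ref{dini} lets us choose $R$ such that $|\phi|\le f_0/2$ in $B_{2R}$ and, for all $x\in B_R$,
\[
\int_{B_1}\dist(\nabla u_{x,R},\K_0)\le\tau,\qquad\sum_{k\ge0}\omega_k\le\tau,
\]
where $r_k=4^{-k}R$ and $\omega_k=\omega(x,r_k)$. Let $\rho(x)$ be as in the proof of Proposition \ref{c11}. For $x\notin Z$ close to $0$ we have $0<\rho(x)\le R$. Let $j$ be the last index with $r_j\ge\rho(x)$.

For $k\le j$ the functions $u_k=u_{x,r_k}$ are bounded in $C^{1,1}(B_1)$ independently of $k,x,\tau$. Let $v_k$ solve \eqref{const} in $B_1$ with $\lambda_\pm=f_\pm(x)\mp\bar\phi_{x,r_k}$ and $v_k=u_k$ on $\partial B_1$. We apply Lemma \ref{kato}(b) to the frozen graph $\beta(x,\cdot)$. By \eqref{osc} and the Lipschitz continuity of $f_\pm$,
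\[
\|u_k-v_k\|_{W^{1,1}(B_1)}\le C\|\Delta(u_k-v_k)\|_{L^1(B_1)}\le C\omega_k .
\]
Define
\[
\kappa_0=0,\qquad\eta_k=\int_{B_1}\dist(\nabla v_k,\K_{\kappa_k}),\qquad\kappa_{k+1}=\kappa_k+C_*\eta_k .
\]
Then $\eta_0\le C\tau$. If $\eta_k\le\eta_*$, where $\eta_*$ denotes the threshold of Lemma \ref{cone}, and if $\kappa_k\le1$, then $\nabla v_k\in\K_{\kappa_{k+1}}$ in $B_{1/4}$. Since $\nabla u_{k+1}(y)=4\nabla u_k(y/4)$, for $k<j$ it follows that
\[
\eta_{k+1}\le C(\omega_k+\omega_{k+1}).
\]
So for small $\tau$ the lemma applies to all $k\le j$, and $\kappa_{j+1}\le C\tau$.

The function $u_j-v_j$ is bounded in $C^{1,1/2}(B_1)$ and is $O(\tau)$ in $L^1$. Hence it is $o(1)$ in $C^1$ as $\tau\to0$, uniformly in $x$. Lemma \ref{cone} for $v_j$ gives
\[
\dist(\nabla u_j(0),\K_0)=o(1),\qquad|u_j(0)|\le C_*|\nabla u_j(0)|+o(1).
\]
By the choice of $j$, $\max(|u_j(0)|^{1/2},|\nabla u_j(0)|)>1/4$. Therefore $|\nabla u_j(0)|\ge c$ and $N(x)=e_n+o(1)$.
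\end{proof}

\subsection{Singular Points}
The evolution of $\Pi_{0,r}$ was used to identify blow-ups in \cite{ASW}, for the unstable obstacle problem. Here it shows that the set $\{\sigma<1\}$ has summable density.

\begin{proposition}\label{sing}
If $0\in\Gamma'$ is not flat, then $u_r$ converges as $r\to0$, and the limit is as in Theorem {\rm\ref{T1}(c)}.
\end{proposition}
\begin{proof}
The blow-ups form a connected set of nonzero semidefinite forms. So they all have the same sign, say $U\ge0$. Then $\Delta U=\lambda_0:=f_+(0)-a>0$ for each of them. Writing $\Pi_r=\Pi_{0,r}$, we obtain
\[
u_r-\Pi_r-\frac{\lambda_0}{2n}|y|^2\to0\quad\text{uniformly in }B_1 .
\]
Let $\epsilon=\lambda_0/(4n+8)$, and let this difference be at most $\epsilon$ in modulus for $r\le R$. Where $\sigma_r<1$ we have $u_r\le0$, and hence $-\Pi_r\ge\frac{\lambda_0}{2n}|y|^2-\epsilon$. By \eqref{ode} with $Q=\Pi_r$,
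\begin{equation}\label{lyap}
\frac r2\,\partial_r\|\Pi_r\|^2\ge F(0)\int_{B_1}\Big(\frac{\lambda_0}{2n}|y|^2-\epsilon\Big)(1-\sigma_r)\,dy-C\omega(0,r).
\end{equation}
Let $I(s)=\int_{B_R\setminus B_s}|x|^{-n}(1-\sigma)\,dx$. In polar coordinates we find, for $k=0,2$,
\[
\int_s^R\frac{dr}r\int_{B_1}|y|^k(1-\sigma_r)=\int_0^1t^{n+k-1}\int_{B_{tR}\setminus B_{ts}}\frac{1-\sigma}{|x|^n}\,dx\,dt=\frac{I(s)}{n+k}+O(1).
\]
Integrate \eqref{lyap} against $dr/r$. Since $\Pi_r$ is bounded, Lemma \ref{dini} and the choice of $\epsilon$ show that $I(s)$ stays bounded as $s\to0$. By \eqref{ode} again,
\[
\|r\,\partial_r\Pi_r\|\le C\int_{B_1}(1-\sigma_r)+C\omega(0,r),
\]
and the right side is now integrable against $dr/r$. So $\Pi_r$ converges, and so does $u_r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The first assertions were proved in Section 3 and in Propositions \ref{c11} and \ref{meas}.

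Let $0$ be flat, with $e=e_n$. By Proposition \ref{normal}, $\nabla u\in\K_1$ near $0$. The gradient of a nonzero quadratic form is odd and cannot lie in $\K_1$. Hence all blow-ups at all points of $\Gamma'$ near $0$ are flat. Applying Proposition \ref{normal} at each of these points, we see that $N$ extends continuously to $\overline{\{u\ne0\}}$ near $0$. Every blow-up at $0$ has direction $N(0)$. By \eqref{nd}, it has $\alpha_\pm\ne0$ exactly when $0\in\partial\{\pm u>0\}$. So the blow-up is unique.

Suppose $0\in\partial\{u>0\}$. Since $\nabla u\in\K_1$, near $0$ the set $\{u>0\}$ is the region above a Lipschitz graph $x_n=\Lambda_0(x')$, and $\partial_nu>0$ in this region. For small $t>0$ the level sets $\{u=t\}$ are $C^1$ graphs $\Lambda_t$, which decrease locally uniformly to $\Lambda_0$. Their gradients $-(N'/N_n)(x',\Lambda_t(x'))$ converge locally uniformly, so $\Lambda_0\in C^1$. The same holds for $\partial\{u<0\}$. This proves (b) and the $C^1$ statement in (a).

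Let $0$ be regular with $u\ge0$, and let the data be smooth near $0$. There $\phi=w$, and by Proposition \ref{adj}(a),(e) the function $w$ solves $-\Delta w=(z-u)/\lambda$ in the $C^1$ domain $\{u>0\}$ with zero trace on $\Gamma$. So $G=f_+-w$ is positive and H\"older continuous, and $\Delta u=G\chi_{\{u>0\}}$. For such equations the free boundary is $C^{1,\alpha}$ near regular points \cite{FGS}. Schauder estimates give $w,\partial_iu\in C^{1,\alpha}$ up to $\Gamma$. By \cite{KN}, $G\in C^{k,\alpha}$ with $k\ge1$ now implies $\Gamma\in C^{k+1,\alpha}$. Schauder estimates in turn give $u,w\in C^{k+1,\alpha}$ up to $\Gamma$. By induction $\Gamma\in C^\infty$.

By Proposition \ref{sing}, $\Sigma$ is the set of points of $\Gamma'$ that are not flat. It is closed because the flat points are open in $\Gamma'$. At $x_0\in\Sigma$ we have $\nabla u(x)=\pm A(x-x_0)+o(|x-x_0|)$. So $\dist(x-x_0,\ker A)=o(|x-x_0|)$ for $x\in\Sigma$. The covering follows from the cone criterion \cite[Lemma 15.13]{Ma}, applied to countably many pieces on which $\ker A$ is almost constant and the cone condition holds up to a fixed radius.
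\end{proof}

\section{Continuity of the Optimal Control}

\subsection{Proof of Theorem \ref{T2}}

\begin{proof}[Proof of {\rm(a)}]
We know that $w=0$ at flat points and in the interior of $\{u=0\}$, that is, on $Z\setminus\Sigma$. In $\Omega\setminus Z$, H\"older continuity follows from Proposition \ref{adj}(b),(d) and Morrey's estimate. It remains to consider a neighborhood of a flat point, in which we may assume $\nabla u\in\K_1$.

Let $x$ be a zero of $u$ in this neighborhood, and let $\rho=|\nabla u(x)|$. Then $u\ge0$ in a cone of fixed opening above $x$, and $u\le0$ in the opposite cone. As $w=0$ a.e.\ on $\{u=0\}$, the function $w(1-\sigma)$ vanishes in the first cone and $w\sigma$ vanishes in the second. For $r\ge\rho$ we have $|\nabla u|\le Cr$ in $B_r(x)$. So Proposition \ref{adj}(c) and Poincar\'e's inequality give $\fint_{B_r(x)}|w|\le C\omega(x,r)$.

Put $I(r)=\int_0^r\omega(x,s)\,ds/s$. By Lemma \ref{dini} and \eqref{mv}, for small $r\ge\rho$,
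\[
I(r)\le C(\omega(x,8r)+r^\gamma)\le C(I(16r)-I(r)+r^\gamma).
\]
Thus $I(r)\le\theta I(16r)+r^\gamma$ with a fixed $\theta<1$. Iteration gives, for some $\alpha\in(0,\gamma)$,
\[
\omega(x,r)+\sup_{B_r(x)}|w|\le Cr^\alpha\qquad\text{for }r\ge\rho .
\]
For $r\le c\rho$, Proposition \ref{adj}(d) now gives $\nu(B_r(x))\le Cr^{n-1}\rho^{\alpha-1}$. Hence $\nu(B_r(x))\le Cr^{n-2+\alpha}$ for all small $r$. Since $\nu$ is supported in $\{u=0\}$, Morrey's estimate applies.
\end{proof}

\begin{proof}[Proof of {\rm(b)}]
Let $x_0=0$, $U=\frac12y\cdot Ay$ and $f=f_+(0)$. Suppose that $a=\phi(0)>0$. We have $a<f$ because $\Delta U=f-a>0$. We show that it pays to open a small contact set.

Take cutoffs $\eta\in C_c^\infty(B_{1/2})$ and $\zeta\in C_c^\infty(B_1)$, equal to $1$ on $B_{1/4}$ and $B_{3/4}$ respectively. For small $\delta>0$ let $H\in H^1_0(B_1)$ be the least superharmonic majorant of $\delta\eta-U$, and let $E$ be its contact set. Then $0<H\le\delta$, $E\subset B_{1/2}$ and $|\Delta H|\le C\chi_E$. Moreover $H=\delta$ on $\ker A\cap B_{1/4}$. Functions in $W^{2,7/4}$ have traces on planes of codimension at most $3$, so
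\[
\delta\le C\|H\|_{W^{2,7/4}(B_1)}\le C|E|^{4/7}.
\]
The function $V=U-\delta\eta+\zeta H$ is nonnegative and equals $U$ outside $B_1$. Its zero set is $E$ up to a null set. Put $\Phi=f\chi_{\{V>0\}}-\Delta V$. Then $\Phi=0$ a.e.\ on $E$ and $\Phi=a+O(\delta)$ a.e.\ elsewhere. From $\int_{B_1}\Delta(V-U)=0$ we get $\int_{B_1}(\Phi-a)=-f|E|$. Therefore
\[
\int_{B_1}(a^2-\Phi^2)=2af|E|-\int_{B_1}(\Phi-a)^2\ge af|E|-C\delta^2\ge c\delta^{7/4}-C\delta^2 .
\]
Fix $\delta$ so that the right side is positive and $0\le\Phi\le(a+f)/2$.

Apply Lemma \ref{comp} with $v=r^2V(\cdot/r)$, $\psi=f_+\chi_{\{v>0\}}-\Delta v$, and $\tilde\phi=\Phi(\cdot/r)$ in $B_r$. This control is admissible for small $r$. Since $u_r\to U$ and $0$ is a Lebesgue point of $\phi$, the right side in the lemma is $o(r^n)$. Hence $\int_{B_1}(a^2-\Phi^2)\le0$, a contradiction.
\end{proof}

For (c) we adapt an idea of Caffarelli and Friedman \cite{CF}. In the plane the traceless part of the Hessian is more stable than its trace, and the sign of $u$ ties the two together.

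\begin{proof}[Proof of {\rm(c)}]
The function $w$ is continuous at its zeros. By (a) and (b) it therefore suffices to treat a point $0\in\Sigma$ with $U=\frac12y\cdot Ay\ge0$ and $a=\phi(0)<0$.

\emph{Step 1: $u\ge0$ near $0$.} By \eqref{bv}, $\omega(0,r)\to0$ and the Lebesgue property,
\[
|D(w\sigma)|(B_r)+\int_{B_r}|\nabla w|+\frac1r\int_{B_r}|w-w(0)|=o(r).
\]
By slicing, there are arbitrarily small circles about $0$ on which $|w-w(0)|$ and the essential oscillation of $w\sigma$ are as small as we wish. Since $w(0)\ne0$, $u$ cannot take both signs on such a circle. It is positive somewhere on it, so it is nonnegative on it. As $u^-$ is subharmonic, $u\ge0$ inside. Thus near $0$
\begin{equation}\label{one}
\Delta u=f_+-f_+\chi_{\{u=0\}}-\phi .
\end{equation}
If $A$ is invertible, then $0$ is an isolated zero of $u$. Since $\nu(\{0\})\le\omega(0,r)\to0$, we have $\Delta w\in L^q$ near $0$, and $w$ is continuous. From now on $\ker A\ne\{0\}$.

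\emph{Step 2: $\limsup\bar\phi_{x,r}\le a$ as $r\to0$ and $x\to0$ with $u(x)=0$.} Otherwise pick $b\in(a,0)$ below this upper limit, and $R_1$ such that $\bar\phi_{0,r}<b$ for $r\le R_1$. There are zeros $x_k\to0$ of $u$ and radii $r_k\to0$ with
\[
\bar\phi_{x_k,r_k}=b,\qquad\bar\phi_{x_k,r}\le b\quad\text{for }r_k\le r\le R_1 .
\]
Since $\phi\in H^1$ and $n=2$, we have $\phi(x_k+r_k\,\cdot)\to b$ in $L^2_{loc}$. As $\phi=0$ a.e.\ on $\{u=0\}$, the rescaled zero sets tend to zero in measure, locally. Also $\nabla u(x_k)=0$. Along a subsequence, $u_{x_k,r_k}$ thus tends to a quadratic form $\tilde U\ge0$ with $\Delta\tilde U=f_+(0)-b$. We claim that
\begin{equation}\label{claim}
\lim_{R\to0}\limsup_{k\to\infty}\|\Pi_{x_k,R}-\Pi_{x_k,r_k}\|=0 .
\end{equation}
Then $U$ and $\tilde U$ have the same harmonic part. So $\tilde U=U-(b-a)|y|^2/4$, which is negative on $\ker A\setminus\{0\}$, a contradiction.

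To prove \eqref{claim}, fix $Q\in\mathcal P$ and put
\[
L(v)=\int_{r_k}^R\frac{dr}r\int_{B_1}Q(y)\,v(x_k+ry)\,dy .
\]
By \eqref{proj} we must estimate $L$ on the three terms in \eqref{one}. Clearly $L(f_+)=O(R)$. Next,
\[
|L(f_+\chi_{\{u=0\}})|\le C\int_{\{u=0\}\cap B_R(x_k)}\max(r_k,|x-x_k|)^{-2}\,dx .
\]
The part over $B_{2r_k}(x_k)$ tends to $0$. On an annulus $D_r=B_r(x_k)\setminus B_{r/2}(x_k)$ with $r_k\le r\le R$, the mean of $\phi$ is at most $b+C\|\nabla\phi\|_{L^2(B_{2R})}\le b/2$. So Poincar\'e's inequality gives $|\{u=0\}\cap D_r|\le Cr^2\int_{D_r}|\nabla\phi|^2$. Summing over dyadic annuli, the remaining part is at most $C\int_{B_{2R}}|\nabla\phi|^2$, which tends to $0$ with $R$.

For the last term, note that $w^+$ is small near $0$. Hence $L(\phi)=L(\phi_k)+O(R)$, where
\[
\phi_k=\max(w,-f_-(x_k))=w^+-w^-+(-w-f_-(x_k))^+ .
\]
Let $v$ be any of the three functions on the right. Testing $\Delta v+h\ge0$ with a cutoff gives
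\[
|\Delta v|(B_{4R})+\fint_{B_{4R}}|v-v(0)|\le\epsilon(R):=C\fint_{B_{8R}}|w-w(0)|+C\int_{B_{8R}}h,
\]
and $\epsilon(R)\to0$. In $B_{4R}$ write $v-v(0)$ as the potential $\frac1{2\pi}\int_{B_{4R}}\log(|\cdot-x|/R)\,d\Delta v(x)$ plus a harmonic function. The harmonic function has gradient at most $C\epsilon(R)/R$ in $B_{2R}$, so it contributes $O(\epsilon(R))$ to $L$. The function $\Psi(p)=\int_{B_1}Q(y)\log|y-p|\,dy$ satisfies $|\Psi(p)|\le C\min(|p|,|p|^{-1})$. So $\int_0^\infty|\Psi(p/r)|\,dr/r\le C$ for every $p$, and the potential also contributes $O(\epsilon(R))$. This proves \eqref{claim}.

\emph{Step 3.} Since $w^-$ is upper semicontinuous, $\liminf_{x\to0}\phi(x)\ge a$. Along zeros of $u$, Step 2 gives $\limsup\phi(x)\le a$. If $u(x)>0$, let $x'$ be a nearest zero and $d=|x-x'|\le|x|$. Then $|\Delta w|\le h$ in $B_d(x)$, so $w(x)=\bar w_{x,d}+O(d^\gamma)$. Poincar\'e's inequality in $B_{2d}(x')$ gives $\fint_{B_{2d}(x')}|w-w(x)|\to0$ as $x\to0$. Hence $\phi(x)=\bar\phi_{x',2d}+o(1)\le a+o(1)$.
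\end{proof}

\subsection{Proof of Theorem \ref{T3}}
The contact set in our example is modeled on Lebesgue's spine. Write $x=(x',t)\in\R^2\times\R^{n-2}$ and $s=|x'|$, and split the Laplacian as $\Delta'+\Delta_t$. Take $m_0\in C_c^\infty(\{|t|<1/2\})$ with $0\le m_0\le1$, such that $\partial\{m_0>0\}$ has positive measure in $\R^{n-2}$. For small $\epsilon>0$ put
\[
m=\epsilon m_0,\qquad\varrho=e^{-1/(2m)},\qquad S=\{s\le\varrho(t)\},\qquad S_0=\{s=0,\ m(t)=0\},
\]
with $\varrho=0$ where $m=0$. The closed set $S_0$ has zero capacity.

Call a function of $t$ \emph{negligible} if it vanishes where $m=0$ and it and each of its derivatives are $O(\varrho^2m^{-j})$ for some $j$, uniformly in $\epsilon$. Such a function is smooth and is $O(\epsilon)$ in every $C^k$.

\emph{Step 1: the state near the spine.} For $0<s<1$ let
\[
H=\kappa(t)+\Big(m-\frac{s^2}2\Delta m\Big)\log s,\qquad\kappa=\frac1{1+|\nabla\varrho|^2}+\frac12-\frac{\varrho^2\Delta m}{4m},
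\]
with $\kappa=3/2$ where $m=0$. Then $\kappa-3/2$ is negligible, and $H=(1+|\nabla\varrho|^2)^{-1}$ on $\{s=\varrho>0\}$. Let $v=0$ on $S$, and for $\varrho<s<1$ let
\begin{align*}
v&=\int_\varrho^s\tau\log\frac s\tau\,H(\tau,t)\,d\tau\\
&=\frac{\kappa s^2}4+\frac{ms^2}4(\log s-1)-\frac{s^4\Delta m}{32}\Big(\log s-\frac12\Big)-k_1\log s+k_2 .
\end{align*}
Here $k_1=\int_0^\varrho\tau H\,d\tau$ and $k_2=\int_0^\varrho\tau H\log\tau\,d\tau$ are negligible. Outside $S$ we have $\Delta'v=H$ and $-1/2\le m\log s\le0$. Moreover
\[
\Delta^2v=\Delta'H+2\Delta_tH+\Delta_t^2v=2\Delta\kappa-2\Delta m-s^2\log s\,\Delta^2m+\Delta_t^2v
\]
is bounded there. On $\{s=\varrho>0\}$ we have $v=|\nabla v|=0$, so the outer limit of $\Delta v$ is $(1+|\nabla\varrho|^2)H=1$.

Outside $S$, both $H$ and $\Delta v$ equal $3/2+m\log s+O(\epsilon)$. In particular $v>0$ there, and $\Delta v>1$ for $s\ge\sqrt\varrho$. For $\varrho<s<\sqrt\varrho$ we have $s\,\partial_s\Delta v=m+O(\varrho m^{-j})>0$. Thus $1<\Delta v<2$ outside $S$, if $\epsilon$ is small.

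\emph{Step 2: the data.} Let $\theta(s)$ be a cutoff equal to $1$ for $s\le1/4$ and to $0$ for $s\ge1/2$. Let $Y\ge0$ be smooth and radial, with $Y=0$ in $B_1$, $|\Delta Y|\le1/2$, and $\Delta Y=-1/2$ on $\partial B_2$. Such a $Y$ is obtained by taking $\Delta Y=1/2$ on most of $B_2\setminus B_1$, and $\Delta Y<0$ only in a thin layer at $\partial B_2$. Put
\[
u=\theta v+(1-\theta)\tfrac38s^2+Y,\qquad g=\tfrac38s^2+Y,\qquad\phi=(1-\Delta u)\chi_{\Omega\setminus S}.
\]
The difference $v-\frac38s^2$ vanishes for $|t|\ge1/2$ and is $O(\epsilon)$ in $C^4$ for $1/4\le s\le1/2$. So $u=g$ outside $B_1$, and $-1\le\phi\le0$. Since $S_0$ is removable, $u=T(\phi)$.

The function $\phi$ is locally Lipschitz outside $S_0$ and vanishes on $\partial\Omega$. Outside $S$ we have $|\nabla\phi|\le C(m/s+1+|\log s|)$, and $\int_\varrho^1m^2\,ds/s=m/2$. Hence $\phi\in H^1_0(\Omega)$. Put
\[
b=\chi_{\Omega\setminus S}\,\Delta^2u\in L^\infty(\Omega),\qquad z=u+\lambda b .
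\]
Since $\phi\le0$ and $\phi=0$ on $S$, in $\Omega\setminus S_0$ the distribution $-\Delta\phi-b$ is a nonnegative surface measure on $\{s=\varrho>0\}$.

\emph{Step 3: optimality.} Let $\tilde\phi\in U_{ad}$ and $\tilde u=T(\tilde\phi)$. Since $g\ge0$, we have $\tilde u\ge0$. So $\tilde u-u\ge0$ on $\{s=\varrho>0\}$. Testing with $\tilde u-u$, cut off near the set $S_0$ of zero capacity, we get $\int\nabla\phi\cdot\nabla(\tilde u-u)\ge\int b(\tilde u-u)$. Therefore
\[
\int_\Omega(u-z)(\tilde u-u)\ge\lambda\int_\Omega\phi\,\Delta(\tilde u-u)\ge-\lambda\int_\Omega\phi(\tilde\phi-\phi).
\]
The last step holds because $\phi\le0$, and because $\Delta\tilde u+\tilde\phi\le1=\Delta u+\phi$ where $\phi\ne0$. Expanding the squares in $J$, we obtain
\[
J(\tilde\phi)\ge J(\phi)+\frac\lambda2\|\tilde\phi-\phi\|_{L^2}^2 .
\]
So $\phi$ is the unique global minimizer.

Finally let $t_0\in\partial\{m>0\}$. Then $\phi(x',t_0)\to-1/2$ as $x'\to0$, and $\phi$ is continuous at the points $(x',t_0)$ with $x'\ne0$. But $\phi=0$ on the open set $\{s<\varrho\}$, whose closure contains $(0,t_0)$. So no representative of $\phi$ is continuous at any point of $\{0\}\times\partial\{m>0\}$. \qed

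\section{Conclusion}
Under (A), optimal states of Problem (P) have the same interior $C^{1,1}$ regularity as the uncontrolled membrane, and the same $C^1$ structure at regular and branch points. No assumption on the free boundary is needed, and the result holds even though the control can be discontinuous when $n\ge3$. Proposition \ref{adj}(a),(e) and Theorem \ref{T2}(a) give necessary conditions without regularization, in which the adjoint state is continuous outside $\Sigma$ and vanishes at every point of $Z\setminus\Sigma$.

We have not treated regularity up to $\partial\Omega$, or targets that are only in $L^2$ when $n\ge4$. We also leave open whether the Lipschitz graphs covering $\Sigma$ can be replaced locally by a single $C^1$ manifold, and whether the target in Theorem \ref{T3} can be taken smooth.

\end{document}
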